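\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\sc Thresholds for mutual avoidance of Boolean models\\
and a sharp domination inequality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
The cross $K$- and $J$-functions of a bivariate random set take their
extreme inhibitory values when the components keep away from each other.
We ask when this can happen if each component is exactly a Boolean model.
Finitely many Boolean models, possibly inhomogeneous and with arbitrary
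compact grains, can be made pairwise disjoint if the largest probabilities
with which they hit a grain of another component sum to less than one.
The constant one is best possible. Two stationary Poisson processes on
$\R^d$ can be coupled so that no cross difference falls in a given bounded
Borel set if its volume times the logarithmic mean of the intensities is
less than one. For an interval on the line this is the exact threshold.
For balls in dimension $d\geq 2$ we find the threshold asymptotically,
constant included, as one intensity tends to infinity. The main tool is a
sharp inequality: a Cox process whose intensity is a monotone local
function of independent input contains a Poisson process of explicit
intensity.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
avoidance coupling, bivariate Poisson process, Boolean model, Cox process,
cross $J$-function, cross $K$-function, Finner's inequality, Fr\'echet
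bound, Laplace functional, logarithmic mean, stochastic domination.

}
\end{verse}

\section{Introduction}

Building on work of Stoyan and Ohser \cite{StoyOhse82}, Van Lieshout
\cite{Lies16} defined cross $K$- and $J$-functions for multivariate random
sets and measures. Comparison with their values under independence gives
the sign of an association. To judge its strength, one should also know
which values the marginal distributions permit, a question that for random
variables goes back to Fr\'echet \cite{Frec51}. The strongest form of
inhibition is mutual avoidance. It is illustrated in \cite{Lies16} by the
Widom--Rowlinson mixture \cite{WidoRowl70}, in which repulsion between the
components produces clustering within each of them. Our aim is to decide
when avoidance is possible with no such effect, that is, with components
that are exactly Boolean.

Negatively correlated point processes with Poisson marginals were studied
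in \cite{Brow81,Grif79}, and avoidance couplings of random walks in
\cite{Ange13}. For a hard core between two Poisson processes, the best
general tool we know of is Shearer's measure from the theory of the Lov\'asz
local lemma \cite{Hofe17,Shea85}. Applied to a bipartite graph after
discretisation, it gives a coupling when $\lambda v < 1/e$, where $\lambda$
is the common intensity and $v$ the excluded volume. Comparison of
conditional intensities \cite{GeorKune97} leads to the same constant.
We show that the optimal constant, uniformly over shapes and dimensions, is
$1$ for stationary processes. It is $\log 2$ for inhomogeneous ones, with
$\lambda v$ read as the largest mean number of points in an exclusion zone.
Both results extend to unequal intensities, and the second to any number of
components. For balls, when one intensity tends to infinity, we show that
the other can be asymptotically as large as the intensity of the holes left
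by the exclusion zones, and no larger.

The problem amounts to finding a Poisson process inside a vacant set.
The classical theorem of this kind, due to Liggett, Schonmann and Stacey
\cite{Ligg97}, concerns finitely dependent lattice fields of sufficiently
high density. Liggett and Steif \cite{LiggStei06} obtained an exact
criterion in terms of void probabilities, under a conditional association
property that vacant sets in general lack. We prove that, for monotone
functions of independent input, Finner's bound \cite{Finn92} on the Laplace
functional can be strengthened to stochastic domination without any loss in
the constant.

Section~\ref{S:prelim} collects definitions and standard facts. The
domination inequality is proved in Section~\ref{S:domination} and the three
threshold theorems in Section~\ref{S:thresholds}. In
Section~\ref{S:examples} we return to the cross statistics.

\section{Boolean models and their couplings}
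\label{S:prelim}

Write $\ell$ for Lebesgue measure, $B(x,r)$ for a closed ball,
$\kappa_d = \ell(B(0,1))$ and $U_r(\phi) = \bigcup_{x\in\phi} B(x,r)$.
The cardinality of a finite set $A$ is $|A|$. For the Mecke formula and the
Harris inequality we refer to \cite{LastPenr17}.

\begin{defn}
Let $\Lambda$ be a measure on the non-empty compact subsets of $\R^d$ that
gives finite mass to the sets hitting any fixed compact set. The Boolean
model $X$ is the union of the grains of a Poisson process with intensity
measure $\Lambda$. Its capacity functional is
\[
T(C) = \PP(X\cap C\neq\emptyset)
     = 1 - \exp\left[ -\Lambda\{ G: G\cap C\neq\emptyset \} \right].
\]
Boolean models $X_1,\dots,X_n$ can be separated if they have a joint
distribution under which they are almost surely pairwise disjoint.
\end{defn}

Let $S$ be a locally compact Hausdorff space with a countable base and $\mu$
a locally finite measure on $S$. Point patterns are locally finite counting
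measures, ordered in the usual way. For a locally integrable function
$\sigma\geq 0$, let $\Pi_\sigma$ be a Poisson process with intensity measure
$\sigma\,d\mu$. If $\sigma$ is random, $\Pi_\sigma$ is the corresponding Cox
process.

\begin{defn}
A point process $M$ contains a point process $N$ if they can be coupled so
that $N\leq M$ almost surely.
\end{defn}

By Strassen's theorem, this holds precisely when $\EE F(N)\leq \EE F(M)$ for
all bounded increasing measurable $F$, and the relation is preserved under
weak limits \cite{Kama77,Stra65}. It therefore suffices to check it on
compact sets. If $M$ is given jointly with other random elements, then $N$
can be realised inside that same $M$ by sampling from its conditional
distribution given $M$.

Suppose that $\mu$ is finite and fix a bounded increasing $F$. With
$\nabla_x F(\phi) = F(\phi+\delta_x) - F(\phi)$, put
\[
\Phi(\sigma) = \EE F(\Pi_\sigma), \qquad
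\Phi_x(\sigma) = \EE \nabla_x F(\Pi_\sigma) \geq 0, \qquad
\Phi_{xy}(\sigma) = \EE \nabla_x\nabla_y F(\Pi_\sigma)
\]
for deterministic $\sigma$. The functional $\Phi$ is Lipschitz in the norm
of $L^1(\mu)$. Let $\sigma_t(x)$ be bounded and Lipschitz in $t$, uniformly
in $x$. Termwise differentiation of the series
$\Phi(\sigma) = e^{-\int\sigma d\mu}\sum_n \int F \,d(\sigma\mu)^n / n!$
gives, for almost all $t$,
\begin{equation}
\label{e:deriv}
\frac{d}{dt}\Phi(\sigma_t)
 = \int \dot\sigma_t(x)\,\Phi_x(\sigma_t)\,d\mu(x).
\end{equation}
In the same way, the derivative of $\Phi_x$ is expressed through $\Phi_{xy}$.

\section{A domination inequality for Cox processes}
\label{S:domination}

The argument rests on the following convexity property.

\begin{res}
\label{l:convex}
Let $\mu$ be finite. Let $Y$ and $h\geq 0$ be measurable functions on $S$
such that $Y\pm h$ take values in $[\delta,1]$ for some $\delta>0$, and
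assume $\mu\{h>0\}\leq 1$. Then $t\mapsto \Phi(-\log(Y+th))$ is convex on
$[-1,1]$.
\end{res}

\begin{proof}
Since $F$ is increasing,
$\nabla_x\nabla_yF(\phi) = \nabla_xF(\phi+\delta_y) - \nabla_xF(\phi)
\geq -\nabla_xF(\phi)$. By symmetry,
\[
\Phi_{xy} \geq -\min(\Phi_x,\Phi_y) \geq -(\Phi_x\Phi_y)^{1/2}.
\]
Put $\sigma_t = -\log(Y+th)$ and $g = h/(Y+th)\geq 0$, so that
$\dot\sigma_t = -g$ and $\ddot\sigma_t = g^2$. By (\ref{e:deriv}),
\begin{eqnarray*}
\frac{d^2}{dt^2}\Phi(\sigma_t) & = &
\int g(x)^2\,\Phi_x\,d\mu(x) + \iint g(x)g(y)\,\Phi_{xy}\,d\mu(x)\,d\mu(y)\\
& \geq & \int g(x)^2\,\Phi_x\,d\mu(x)
 - \left( \int g(x)\,\Phi_x^{1/2}\,d\mu(x) \right)^2 .
\end{eqnarray*}
As $\mu\{g>0\}\leq 1$, this is non-negative by the Cauchy--Schwarz
inequality.
\end{proof}

By an {\em independent input\/} $\eta$ on a space $S'$ we mean either a
Poisson process on $S'$ or, for countable $S'$, a family of independent real
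random variables indexed by $S'$.

\begin{thm}
\label{t:domination}
Let $\eta$ be an independent input on $S'$ and let $\sim$ be a measurable
relation between $S'$ and $S$ such that
\begin{equation}
\label{e:read}
\mu\{ x\in S: a\sim x \} \leq 1 \qquad \mbox{for all } a\in S'.
\end{equation}
Let $\psi(x) = \psi(x,\eta)\geq 0$ be jointly measurable and almost surely
locally $\mu$-integrable. Assume that $\psi(x)$ depends only on the
restriction of $\eta$ to $\{a: a\sim x\}$, and that it is increasing in
$\eta$ for all $x$ or decreasing in $\eta$ for all $x$. Then the Cox process
$\Pi_\psi$ contains the Poisson process $\Pi_\lambda$ with
\[
\lambda(x) = -\log \EE\, e^{-\psi(x)} .
\]
\end{thm}

Comparing void probabilities gives
$\EE\exp[-\int_B\psi\,d\mu] \leq \exp[-\int_B\lambda\,d\mu]$, which is a
form of Finner's inequality \cite{Finn92}. Like Finner, we integrate out the
input one variable at a time, with Lemma~\ref{l:convex} in place of
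H\"older's inequality.

\

\begin{proof}
First let $\mu$ be finite and $\psi$ bounded, and suppose that $\eta$ is a
countable family. By the quantile transform and binary expansion, each of
its members is an increasing function of a sequence of independent fair
bits. Enumerate all these bits as $\xi_1,\xi_2,\dots$ and set
\[
Y_k(x) = \EE\left[ e^{-\psi(x)} \mid \xi_1,\dots,\xi_k \right].
\]
Given the first $k$ bits, $Y_{k+1}$ equals $Y_k+h$ or $Y_k-h$ with equal
probabilities. By monotonicity we may take $h\geq 0$ on all of $S$. If
$\xi_{k+1}$ belongs to the variable indexed by $a$, then $h(x)=0$ unless
$a\sim x$. Hence Lemma~\ref{l:convex} shows that $\EE\Phi(-\log Y_k)$ is
non-decreasing in $k$. Now $Y_0 = e^{-\lambda}$, and $Y_k\to e^{-\psi}$ in
$L^1(\PP\times\mu)$ by martingale convergence. Therefore
\begin{equation}
\label{e:dom}
\Phi(\lambda) \leq \EE\Phi(\psi).
\end{equation}

Next let $\eta$ be a Poisson process. Take independent copies
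$\eta^1=\eta,\eta^2,\dots,\eta^n$ and let $\zeta_n$ be their sum. Given
$\zeta_n$, the process $\eta$ is an independent thinning of $\zeta_n$, and
so is described by countably many independent bits. By the first case,
$\EE\Phi(-\log Z_n)\leq\EE\Phi(\psi)$, where
\[
Z_n(x) = \EE\left[ e^{-\psi(x,\eta)} \mid \zeta_n \right]
 = \EE\Big[ \frac{1}{n}\sum_{j=1}^n e^{-\psi(x,\eta^j)} \,\Big|\, \zeta_n \Big].
\]
The variance of $Z_n(x)$ is at most $1/n$. Letting $n\to\infty$ gives
(\ref{e:dom}) again.

In general, apply (\ref{e:dom}) to $\min(\psi,n)$ on compact sets
$S_n\uparrow S$. The resulting intensities $\lambda_n$ increase to $\lambda$.
The limit is locally integrable, because
$\exp[-\int_C\lambda_n\,d\mu]\geq\PP(\Pi_\psi(C)=0)>0$ for compact $C$.
Passing to the weak limit completes the proof.
\end{proof}

The next two examples show that the theorem is sharp.

\paragraph{Compound random measures}

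Let $\mu(S)=1$ and $\psi(x)=\xi$ for a random variable $\xi\geq 0$. Then
$\Pi_\psi$ and $\Pi_\lambda$ are empty with the same probability. Thus,
whatever the distribution of $\xi$, the intensity $\lambda$ cannot be
increased.

\paragraph{Monotone block factors}

Let $W\subset\Z^d$ have $k$ elements, let $(\xi_a)_{a\in\Z^d}$ be
independent and identically distributed, and put
$Y_x = f((\xi_{x+a})_{a\in W})$ for an increasing $\{0,1\}$-valued $f$ with
$\EE Y_x = p$. Take for $\mu$ the counting measure divided by $k$, set
$\psi(x) = uY_x$ and let $u\to\infty$. It follows that $Y$ dominates the
product measure with density
\[
1-(1-p)^{1/k}.
\]
In contrast to the general theorem of \cite{Ligg97}, which needs no
monotonicity, there is no restriction on $p$. The bound is optimal for every
$W$ and $p$. Indeed, if the $\xi_a$ are bits and $f$ is their maximum, $Y$
vanishes on a large cube $Q$ with probability $(1-p)^{|Q+W|/k}$.

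\section{Thresholds for mutual avoidance}
\label{S:thresholds}

\subsection{Inhomogeneous Boolean models}

Events can be made mutually exclusive exactly when their probabilities sum
to at most one. The next theorem says that the strict form of this
condition, imposed on single grains, suffices to separate Boolean models on
the whole space.

\begin{thm}
\label{t:inhom}
Let $X_1,\dots,X_n$ be Boolean models with capacity functionals $T_i$ and
intensity measures $\Lambda_i$ concentrated on Borel families $\mathcal G_i$
of compact sets. They can be separated in each of the following cases.
\begin{enumerate}
\item There are $\tau_i>0$ with $\tau_1+\cdots+\tau_n<1$ such that
$T_i(G)\leq\tau_i$ for all $G\in\mathcal G_j$ and $j\neq i$.
\item We have $n=2$ and, for some $\epsilon\in(0,1)$,
$T_1(G_2)+T_2(G_1)\leq 1-\epsilon$ for all intersecting
$G_1\in\mathcal G_1$ and $G_2\in\mathcal G_2$.
\end{enumerate}
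Conversely, for all $\tau_i\in(0,1)$ with $\tau_1+\cdots+\tau_n>1$ there are
inhomogeneous Boolean models of unit balls that satisfy $T_i\leq\tau_i$ and
cannot be separated.
\end{thm}

The second condition is local, so it allows either component to be dense
where the other is sparse. For two components whose grains meet on average
at most $c_1$ and $c_2$ times any fixed grain of the other, it suffices that
$e^{-c_1}+e^{-c_2}>1$.

\

\begin{proof}
We apply Theorem~\ref{t:domination} on the space of grains. The input is the
grain process of $X_1$, and $G_1\sim G$ means that $G_1\in\mathcal G_1$ and
$G_1\cap G\neq\emptyset$.

Case 1 is proved by induction on $n$, the case $n=1$ being empty. For
$i\geq 2$ put
\[
\tau_i' = \frac{\tau_i}{1-\tau_1}, \qquad
c_i = -\log(1-\tau_i), \qquad c_i' = -\log(1-\tau_i').
\]
The Boolean models with intensity measures $(c_i'/c_i)\Lambda_i$, $i\geq 2$,
satisfy the hypothesis with the constants $\tau_i'$, whose sum is less than
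one. Separate them, take $X_1$ independent of them, and delete all their
grains that hit $X_1$. The resulting $n$ sets are pairwise disjoint. The
remaining grains of component $i$ form a Cox process $\Pi_\psi$ with
\[
\mu = \Lambda_i/c_i, \qquad \psi(G) = c_i'\,1\{ G\cap X_1=\emptyset \}.
\]
Condition (\ref{e:read}) holds, and for $G\in\mathcal G_i$
\[
-\log\EE\,e^{-\psi(G)} = -\log\left[ 1-(1-T_1(G))\,\tau_i' \right] \geq c_i .
\]
Hence each of these Cox processes can be thinned to a Poisson process with
intensity measure $\Lambda_i$. Thinning preserves disjointness.

In case 2, put $c(G) = -\log[ 1-(1-\epsilon)(1-T_1(G)) ]$, which is locally
bounded away from zero, and take
\[
d\mu(G) = \frac{d\Lambda_2(G)}{c(G)}, \qquad
\psi(G) = \log(1/\epsilon)\,1\{ G\cap X_1=\emptyset \}.
\]
If $G_1\sim G$ and $G\in\mathcal G_2$, then
$T_2(G_1)\leq(1-\epsilon)(1-T_1(G))$. In other words,
$\Lambda_2\{G': G_1\sim G'\}\leq c(G)$, which implies (\ref{e:read}). Since
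$-\log\EE\,e^{-\psi(G)} = c(G)$, the Cox process contains a Poisson process
with intensity measure $\Lambda_2$, and all its grains miss $X_1$.

For the converse, let the germs of $X_i$ be uniform on $B(0,1)$ with total
intensity $-\log(1-\tau_i)$. All grains contain the origin. Under a
separation the events $\{X_i\neq\emptyset\}$, of probabilities $\tau_i$,
would be mutually exclusive.
\end{proof}

\subsection{Stationary models with fixed grains}

Translates $a+G_1$ and $x+G_2$ of two fixed grains meet exactly when $x-a$
lies in $D=G_1-G_2$. This suggests the following definition.

\begin{defn}
Let $D\subset\R^d$ be a bounded Borel set. A pair
$(\lambda_1,\lambda_2)$ of positive numbers is feasible for $D$ if
stationary Poisson processes $N_1$, $N_2$ with these intensities can be
coupled so that $N_2\cap(N_1+D)=\emptyset$ almost surely.
\end{defn}

If $N_1+D$ covers a set $W$, then $N_2$ has no points there. For balls and
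intervals $D$, and cubes $W$, feasibility therefore requires
\begin{equation}
\label{e:necessary}
\PP( W\subseteq N_1+D ) \leq e^{-\lambda_2\ell(W)}.
\end{equation}
Denote the logarithmic mean by
\[
m(\lambda_1,\lambda_2)
 = \frac{\lambda_1-\lambda_2}{\log\lambda_1-\log\lambda_2},
\qquad m(\lambda,\lambda)=\lambda .
\]

\begin{thm}
\label{t:logmean}
Let $d\geq 1$ and let $D\subset\R^d$ be a bounded Borel set. If
\[
m(\lambda_1,\lambda_2)\,\ell(D) < 1,
\]
then $(\lambda_1,\lambda_2)$ is feasible, and the coupling can be chosen
jointly stationary. If $d=1$, $D$ is an interval and
$m(\lambda_1,\lambda_2)\,\ell(D)>1$, then it is not feasible.
\end{thm}

Thus, among all exclusion sets of given volume in all dimensions, an
interval is the hardest to enforce. The gain over Theorem~\ref{t:inhom}
comes from revealing $N_1$ in spatial order.

\

\begin{proof}
Put $v=\ell(D)$ and let $H$ solve
\[
H' = \lambda_2+\lambda_1(e^H-1), \qquad H(0)=0 .
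\]
The solution blows up at time
\[
\int_0^\infty \frac{dH}{\lambda_2+\lambda_1(e^H-1)}
= \int_0^1 \frac{dw}{\lambda_2w+\lambda_1(1-w)}
= \frac{1}{m(\lambda_1,\lambda_2)} > v .
\]
Hence $h=H'$ is smooth on $[0,v]$, with $h(0)=\lambda_2$ and
$h'=\lambda_1he^H$.

Let $\pi(x)$ be the first coordinate of $x$ and set
$u(z)=\ell\{y\in D:\pi(y)\geq z\}$. This function is Lipschitz, and
$\chi=-u'$ is the $(d-1)$-dimensional volume of the sections of $D$ (for
$d=1$, the indicator of $D$). Let $\mu$ be Lebesgue measure on a cube $W$.
For $t\in\R$ and $x\in W$ define
\[
\sigma_t(x) = h\big(u(\pi(x)-t)\big)\,
1\{ x\notin a+D \mbox{ for all } a\in N_1 \mbox{ with } \pi(a)\leq t \}.
\]
Then $\sigma_t=\lambda_2$ for $t$ sufficiently negative. For large $t$,
$\sigma_t$ equals $\psi=h(v)1\{\cdot\notin N_1+D\}$. In between it has
finitely many jumps. Between the jumps, by (\ref{e:deriv}),
$\Phi(\sigma_t)$ grows at rate
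\[
I_t = \lambda_1\int_W \chi(\pi(x)-t)\,e^{H(u(\pi(x)-t))}\,
\sigma_t(x)\,\Phi_x(\sigma_t)\,dx .
\]

We now bound the loss caused by a germ $a$ with $\pi(a)=t$. Write
$\sigma=\sigma_t$, extended by zero outside $W$, and
$A_x=\{y\in a+D:\pi(y)>\pi(x)\}$. Remove the points of $\Pi_\sigma$ in
$a+D$ and restore them in increasing order of $\pi$. By the Mecke formula,
\[
\Phi(\sigma)-\Phi(\sigma1_{(a+D)^c})
 = \int_{a+D}\Phi_x(\sigma1_{A_x^c})\,\sigma(x)\,dx .
\]
The process $\Pi_{\sigma1_{A_x^c}}$ is $\Pi_\sigma$ conditioned to miss
$A_x$, and $\nabla_xF\geq 0$. Therefore
$\Phi_x(\sigma1_{A_x^c})\leq\exp[\int_{A_x}\sigma]\,\Phi_x(\sigma)$.
Moreover,
\[
\int_{A_x}\sigma(y)\,dy \leq \int_{\pi(x)-t}^\infty h(u(z))\,\chi(z)\,dz
 = H\big(u(\pi(x)-t)\big).
\]
Integrate over the other $d-1$ coordinates of $a$ with intensity
$\lambda_1$. The result is at most $I_t$. By the Mecke formula for $N_1$,
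the expected total loss at the jumps is thus at most $\EE\int I_t\,dt$.
Consequently $\EE\Phi(\psi)\geq\Phi(\lambda_2)$.

As $W$ and $F$ are arbitrary, the Cox process $M=\Pi_\psi$ on $\R^d$
contains a Poisson process $N_2$ of intensity $\lambda_2$. Average an
ordered coupling of $(N_2,M)$ over the shifts in growing cubes and take a
weak limit point. This gives an ordered coupling that is stationary. Since
$(N_1,M)$ is stationary too, sampling $N_1$ and $N_2$ conditionally
independently given $M$ yields the required pair.

For the converse we may assume $(0,v)\subseteq D$. The function
\[
q(\alpha) = \int_0^v \lambda_1e^{(\alpha-\lambda_1)z}\,dz
\]
satisfies $q(0)<1$. Also $q(\lambda_2)>1$, because for $\alpha=\lambda_2$
the integral up to $1/m(\lambda_1,\lambda_2)<v$ equals one. So $q(\alpha)=1$
for some $\alpha\in(0,\lambda_2)$. Consider the event that, starting from
the origin, all gaps of $N_1$ are shorter than $v$ up to the first point $Z$
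beyond $s$. Its probability is
$\EE^*e^{-\alpha Z}\geq e^{-\alpha(s+v)}$, where under $\PP^*$ the gaps are
independent with density $\lambda_1e^{(\alpha-\lambda_1)z}$ on $(0,v)$.
On this event $[v,s]$ is covered, which contradicts (\ref{e:necessary}) for
large $s$.
\end{proof}

\subsection{Balls at high intensity}

Let $\lambda_2^*(\lambda_1)$ be the supremum of the $\lambda_2$ for which
$(\lambda_1,\lambda_2)$ is feasible for $D=B(0,r)$.

\begin{thm}
\label{t:balls}
For fixed $d\geq 2$ and $r>0$, as $\lambda_1\to\infty$,
\[
\lambda_2^*(\lambda_1) \sim
\kappa_d\left( \frac{\kappa_{d-1}r^{d-1}\lambda_1}{2} \right)^d
\exp\left[ -\lambda_1\kappa_dr^d \right].
\]
\end{thm}

The right hand side is the asymptotic intensity of the holes in $U_r(N_1)$
\cite{Hall85,Jans86}. It exceeds the bound of Theorem~\ref{t:logmean} by a
factor of order $\lambda_1^{d-1}$. To reach it we weight each hole by its
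inverse volume, in the spirit of Aldous' harmonic mean formula
\cite{Aldo89}. This destroys monotonicity, so we need a second domination
criterion, which applies to sparse Cox processes.

\begin{res}
\label{l:sparse}
Let $\epsilon\in(0,1)$ and $R,\lambda>0$. Let $\Gamma\geq 0$ be a measurable
random field on $\R^d$ whose restrictions to two sets are independent
whenever all distances between them exceed $R$. Suppose that
\[
\int_{B(y,R)}\Gamma(x)\,dx \leq \epsilon^{3^d+1} \quad\mbox{for all } y,
\qquad
\EE\prod_{x\in A}\Gamma(x) \geq \lambda^{|A|} \quad\mbox{for all finite } A.
\]
Then the Cox process $M$ with intensity $\Gamma$ contains a stationary
Poisson process $N$ of intensity $(1-\epsilon)^2\lambda$.
\end{res}

\begin{proof}
Put $\delta=\epsilon^{3^d+1}$ and $\Gamma^A=\prod_{x\in A}\Gamma(x)$.
Restrict all processes to a cube and partition it into cells
$Q_1,\dots,Q_n$ of diameter at most $R$. The {\em clusters\/} of a pattern
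$\phi$ are its connected components when points within distance $R$ are
joined. Each cell meets at most one cluster. Let $C_i(\phi)$ be the cluster
whose first cell is $Q_i$, or the empty set if there is none.

We construct $A_i\in\{C_i(M),\emptyset\}$ so that $(A_1,\dots,A_n)$ is
distributed as $(C_1(N),\dots,C_n(N))$. At step $i$, the cluster $C_i(M)$ is
kept with a probability $k_i(C_i(M))\leq 1-\epsilon$. The function $k_i$ may
depend on $A_1,\dots,A_{i-1}$, and $k_i(\emptyset)=0$. Densities refer to
the measure $dx_1\cdots dx_j/j!$ on $j$-point sets.

Suppose the first $i-1$ steps are complete. Fix their outcome and let
$E=A_1\cup\dots\cup A_{i-1}$. Given that these are the first clusters of
$N$, the rest of $N$ is a Poisson process off
$U_R(E)\cup Q_1\cup\dots\cup Q_{i-1}$. So the conditional density of
$C_i(N)$ at a non-empty set $A$ is at most $((1-\epsilon)^2\lambda)^{|A|}$.
It vanishes unless $A$ is connected, has first cell $Q_i$ and misses
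$U_R(E)$. For such $A$, the Mecke formula shows that the conditional density
of $C_i(M)$ is
\begin{equation}
\label{e:ratio}
\frac{\EE\left[ \Gamma^A\,\Gamma^E\,1\{M\cap U_R(A)=\emptyset\}\,g(M) \right]}
     {\EE\left[ \Gamma^E\,g(M) \right]},
\end{equation}
where
\[
g(\phi) = 1\{\phi\cap U_R(E)=\emptyset\}\prod_{j<i}\big(1-k_j(C_j(\phi))\big).
\]

Adding a point to $\phi$ affects at most $3^d$ clusters, and so multiplies
$g$ by at most $\epsilon^{-3^d}$. Let $M^-=M\setminus U_R(A)$. Given
$\Gamma$, the number of points of $M$ in $U_R(A)$ is Poisson distributed
with mean at most $\delta|A|$ and is independent of $M^-$. Hence the
denominator in (\ref{e:ratio}) is at most
\[
\exp\left[ \delta|A|(\epsilon^{-3^d}-1) \right]\EE\left[\Gamma^Eg(M^-)\right].
\]
Since $\Gamma^A$ is independent of $(\Gamma^E,M^-)$, the numerator is at
least $e^{-\delta|A|}\lambda^{|A|}\EE[\Gamma^Eg(M^-)]$. Therefore
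(\ref{e:ratio}) is at least
$(e^{-\epsilon}\lambda)^{|A|}\geq((1-\epsilon)\lambda)^{|A|}$. Define
$k_i(A)$ as the conditional density of $C_i(N)$ divided by that of $C_i(M)$,
and as zero where the former vanishes. Then $k_i\leq 1-\epsilon$ and $A_i$
has the required conditional distribution.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:balls}:}
By scaling take $r=1$. Write $\lambda=\lambda_1$ and
$\gamma=\kappa_d(\kappa_{d-1}/2)^d$. The coverage theorem of Hall
\cite{Hall85} and Janson \cite{Jans86} states that if $W$ is a cube with
$\gamma\lambda^de^{-\lambda\kappa_d}\ell(W)=1$, then
$\PP(W\subseteq U_1(N_1))\to e^{-1}$ as $\lambda\to\infty$. Together with
(\ref{e:necessary}) this gives the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$. Let $K$ be the number of sets
of diameter at most one needed to cover a ball of radius six, and choose $b$
so that $Ke^{-b\kappa_d}\leq\epsilon^{3^d+1}$. Split $N_1$ into independent
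Poisson processes $N'$ and $N''$ of intensities $\lambda-b$ and $b$. Let $V$
be the complement of $U_1(N')$ and
\[
\theta(x) = \frac{1\{x\in V\}}{\ell(V\cap B(x,1))} .
\]
The integral of $\theta$ over any set of diameter at most one is at most
one, so its integral over a ball of radius six is at most $K$. Call a
location $a$ {\em private\/} if $V\cap B(a,1)$ has diameter at most one,
and let $w(x)$ be the volume of the private locations in $B(x,1)$.

{\em Step 1: integrating out $N''$.\/}
Let $M$ be the Cox process with intensity
$\log(1/\epsilon)\,\theta(x)1\{x\notin U_1(N'')\}$. It avoids $U_1(N_1)$.
Condition on $N'$ and on the points of $N''$ at non-private locations, and
let $I(x)$ indicate that none of the latter lies in $B(x,1)$. Apply
Theorem~\ref{t:domination} with the private points as input and
$d\mu=\theta\,dx$. Since $-\log(1-z)\geq z$, the process $M$ conditionally
contains a Poisson process with intensity
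$(1-\epsilon)e^{-bw(x)}I(x)\theta(x)$.

Now condition on $N'$ only, and apply the theorem again with the non-private
points as input, $d\mu=\theta\,dx/K$ and $\psi=zI$, where
$z(x)=K(1-\epsilon)e^{-bw(x)}$. As
\[
-\log\EE\left[e^{-zI}\mid N'\right] \geq e^{-b(\kappa_d-w)}(1-e^{-z})
\geq e^{-b(\kappa_d-w)}\frac{z}{1+z},
\]
we find that $M$ contains the Cox process with intensity
\[
\Gamma(x) = (1-\epsilon)\,e^{-b\kappa_d}\,1\{x\in V\}\,\omega(x),
\qquad
\omega(x) = \frac{1}{\ell(V\cap B(x,1))\,(1+Ke^{-bw(x)})} .
\]
The value $\Gamma(x)$ depends only on $N'\cap B(x,3)$, and the integral of
$\Gamma$ over a ball of radius six is at most $\epsilon^{3^d+1}$. To use
Lemma~\ref{l:sparse} with $R=6$, it remains to bound the product moments.

{\em Step 2: product moments.\/}
For finite $A$, let $\EE_A$ denote expectation when $N'$ is a Poisson
process of intensity $\lambda-b$ off $U_1(A)$. For $x\in A$, the variable
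$\omega(x)$ is increasing in $N'$ and at least $c_0=1/(\kappa_d(1+K))$.
By the Harris inequality,
\begin{equation}
\label{e:harris}
\EE\prod_{x\in A}\Gamma(x) \geq
\left( (1-\epsilon)e^{-b\kappa_d} \right)^{|A|}
e^{-(\lambda-b)\ell(U_1(A))} \prod_{x\in A}\EE_A\,\omega(x).
\end{equation}

For $\delta\in(0,1)$, call a point of $A$ {\em crowded\/} if another point
of $A$ lies within distance $2-\delta$. Call it {\em calm\/} if no crowded
point lies within distance four. The mean $\EE_A\,\omega(x)$ depends only on
$A\cap B(x,4)$. By Lemma~\ref{l:hole} in the Appendix, and because
$1/(1+Ke^{-b\kappa_d})>1-\epsilon$, we can fix $\delta$ such that
\[
\EE_A\,\omega(x) \geq (1-\epsilon)\gamma\lambda^d
\]
for all sufficiently large $\lambda$, all $A$ and all calm $x\in A$.

Let $n$ be the number of crowded points. Points that are not crowded are
more than one apart, so at most $Cn$ points fail to be calm, where $C$
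depends only on $d$. Join points within distance $2-\delta$ and add the
balls along a spanning forest. The forest has at least $n/2$ edges, whence
$\ell(U_1(A))\leq\kappa_d|A|-cn$ for some $c=c(\delta,d)>0$. For large
$\lambda$,
\[
e^{(\lambda-b)c}\left( \frac{c_0}{\gamma\lambda^d} \right)^{C} \geq 1,
\]
so the overlap compensates for all points that are not calm. Thus, for
$\lambda$ beyond a value independent of $A$, (\ref{e:harris}) gives
\[
\EE\prod_{x\in A}\Gamma(x) \geq
\left( (1-\epsilon)^2\gamma\lambda^de^{-\lambda\kappa_d} \right)^{|A|}.
\]
By Lemma~\ref{l:sparse},
$\lambda_2^*(\lambda)\geq(1-\epsilon)^4\gamma\lambda^de^{-\lambda\kappa_d}$.
Since $\epsilon$ was arbitrary, the theorem follows.
\hfill$\square$

\section{Examples}
\label{S:examples}

\paragraph{Extreme values of the cross statistics}

For a stationary bivariate random closed set whose second component has
volume fraction $p_2$, the statistics of \cite{Lies16} are
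\[
K_{12}(t) = \EE[ Y_t \mid 0\in X_1 ], \qquad
J_{12}(t) = \frac{\EE[ e^{-Y_t} \mid 0\in X_1 ]}{\EE\,e^{-Y_t}},
\]
where $Y_t=\ell(X_2\cap B(0,t))/p_2$. For given marginals,
$K_{12}(t)\geq 0$ and $J_{12}(t)\leq 1/\EE\,e^{-Y_t}$. Let $X_i$ be a
Boolean model with germ intensity $\lambda_i$ and balls of radius $r_i>0$,
and let $t>0$. Either bound is attained precisely when the two sets are
almost surely at distance at least $t$. By Theorem~\ref{t:logmean}, some
stationary joint distribution attains both if
\[
m(\lambda_1,\lambda_2)\,\kappa_d\,(r_1+r_2+t)^d < 1 .
\]
On the line, none does if the left hand side exceeds one.

\paragraph{Segment processes}

Let $X_i$ be a planar Boolean model of uniformly oriented segments of length
$l_i$, with a germ intensity function bounded by $\lambda_i$. The mean
number of its segments that cross a fixed segment of the other type is at
most $2\lambda_il_1l_2/\pi$. By Theorem~\ref{t:inhom}, the two systems can
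be coupled to have no cross intersections if
\[
e^{-2\lambda_1l_1l_2/\pi} + e^{-2\lambda_2l_1l_2/\pi} > 1 .
\]

\section{Conclusion}

Complete inhibition between Boolean models need leave no trace in their
marginal distributions. We have found the optimal general conditions for
this, both for inhomogeneous models and for stationary pairs with fixed
grains. We have also found the threshold for intervals exactly, and that for
balls asymptotically at high intensity.

We have not determined the threshold for balls at finite intensity when
$d\geq 2$, nor treated the cases of equality in Theorems~\ref{t:inhom} and
\ref{t:logmean}. The couplings are obtained through Strassen's theorem, and
an efficient way to simulate them would be useful.

\section*{Appendix}

We use the notation of the proof of Theorem~\ref{t:balls}.

\begin{res}
\label{l:hole}
Let $d\geq 2$ and $\lambda=\lambda_k\to\infty$. Let $A_k\subset B(0,4)$ be
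sets that contain the origin and whose points are at least $2-1/k$ apart.
Then
\[
\liminf_{k\to\infty}\,\lambda_k^{-d}\,\EE_{A_k}\,\omega(0)
\geq \frac{\gamma}{1+Ke^{-b\kappa_d}} .
\]
\end{res}

\begin{proof}
Passing to a subsequence, assume that $A_k$ converges to a finite set $A$,
whose points are at least two apart. If $y\notin A$, the open unit ball
around $y$ is not contained in $U_1(A)$. Otherwise, since it stays connected
when the finitely many contact points are removed, it would lie in a single
ball of $U_1(A)$. Hence, with probability tending to one, some point of $N'$
covers a fixed neighbourhood of $y$. By compactness, for every $\zeta>0$,
\begin{equation}
\label{e:local}
\PP\big( V\cap B(0,2)\subseteq U_\zeta(A) \big) \to 1 .
\end{equation}
On this event, for $\zeta\leq 1/2$, every $a$ with $\|a\|<1-\zeta$ is
private. So $w(0)\to\kappa_d$ in probability.

Write the points of $N'$ as $(1+t/\lambda)n$, with $n$ a unit vector and
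$t>0$. The intensity of the pairs $(n,t)$, relative to surface measure times
Lebesgue measure, tends to one outside the finitely many contact directions
of $A$. On $\{t\leq t_0\}$ it is bounded, so there the pairs converge in
total variation to a unit rate Poisson process. For the limit process, let
\[
Z(t_0) = \{ y: \langle y,n\rangle<t \mbox{ for all pairs with } t\leq t_0 \}.
\]
Let $\Omega(t_0)$ be the event that every unit vector $e$ satisfies
$\langle e,n\rangle\geq 1/2$ for one of these pairs. For such a pair and
$6t_0/\lambda\leq s\leq 1/2$,
\[
\|(1+t/\lambda)n-se\|^2 \leq 1+3t_0/\lambda-s+s^2 \leq 1 .
\]
With (\ref{e:local}) this shows that, on $\Omega(t_0)$ and apart from an
event of vanishing probability, $V\cap B(0,1)\subseteq B(0,6t_0/\lambda)$.
After magnification by $\lambda$, the unit ball around $(1+t/\lambda)n$
converges on bounded sets to the half-space $\{\langle y,n\rangle\geq t\}$.
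By Fatou's lemma,
\[
\liminf_{k\to\infty}\,\lambda_k^{-d}\,\EE_{A_k}\,\omega(0) \geq
\frac{1}{1+Ke^{-b\kappa_d}}\,
\EE\left[ \frac{1_{\Omega(t_0)}}{\ell(Z(t_0))} \right].
\]

As $t_0\to\infty$, the expectation increases to $\EE[1/\ell(Z)]$. Here $Z$
is the zero cell of a stationary isotropic Poisson hyperplane tessellation
with surface area $d\kappa_d/2$ per unit volume. The zero cell is the
volume-weighted typical cell, so $\EE[1/\ell(Z)]$ is the intensity of cells.
This equals $\kappa_d(\kappa_{d-1}/2)^d=\gamma$
\cite[Sections~10.3--10.4]{SchnWeil08}.
\end{proof}

\end{document}
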